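\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{cite}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\RA}{\mathcal{RA}}
\newcommand{\weakstarto}{\stackrel{\ast}{\rightharpoonup}}

\title{A Short Termination Proof for Non-uniform Grid Refinement
in the Combinatorial Integral Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The combinatorial integral approximation turns a relaxed control into a binary
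one by rounding it on a grid. Bestehorn, Hansknecht, Kirches, and Manns
construct this grid adaptively, splitting the cell with the largest
non-binariness until sum-up rounding meets a tolerance $\Delta$. Their main
theorem says that this process stops with an admissible grid.

We give a short, direct, and self-contained proof of their theorem. It consists
of expanding a square and summing a geometric series. The proof also shows that,
for $M$ modes on a domain $\Omega$ of volume $\lambda(\Omega)$, at most
$M\lambda(\Omega)^2/\Delta^2$ cells are split, whatever the relaxed control.
The exponent of $\Delta$ in this bound is optimal.
\end{abstract}

\section{Introduction}
This note deals with the rounding step in mixed-integer optimal control.
On a bounded domain $\Omega \subset \R^d$, one of $M$ modes has to be selected
at each point. If the modes are represented by the unit vectors of $\R^M$, the
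task is
\begin{gather}\label{eq:p}
\inf_{\omega \in L^\infty(\Omega,\R^M)} j(S(\omega))
\quad\text{s.t.}\quad \omega(s) \in \{e_1,\ldots,e_M\}
\text{ for a.e.\ } s \in \Omega,
\tag{P}
\end{gather}
with an objective $j$ and the solution operator $S$ of a differential equation.
In the combinatorial integral approximation, one first allows values in the
convex hull of the unit vectors. A solution $\alpha$ of this relaxation is then
rounded on a grid. For continuous $j$ and under a compactness assumption on
$S$, the loss in the objective vanishes when the grid is suitably refined
\cite{kirches2021compactness,manns2020multidimensional}. A standard method for
the second step is sum-up rounding \cite{sager2005numerical}, whose integrated
error is at most a constant, depending on $M$, times the largest cell volume
\cite{sager2012integer,kirches2020approximation}.

Rounding methods that also minimize switching costs \cite{bestehorn2021mixed}
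are more expensive and benefit from grids with few cells. For this reason,
Bestehorn, Hansknecht, Kirches, and Manns \cite{bestehorn2023nonuniform} split
only one cell at a time, chosen to maximize an indicator $\delta$ of the
non-binariness of $\alpha$. They prove that a variant of sum-up rounding reaches
any tolerance $\Delta > 0$ after finitely many splits, and that the final grid
is admissible for switching cost aware rounding
\cite[Theorem 10]{bestehorn2023nonuniform}.

Their proof, the only one we know of, is by contradiction. From an infinite run
it extracts an infinite chain of nested cells and deduces, by monotonicity, that
the largest indicator tends to zero. A second argument by contradiction shows
that the largest volume of a cell with positive indicator tends to zero as well.
The other cells are then deleted to reduce the variant to standard sum-up
rounding, and the error estimate in terms of cell volumes is quoted from the
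literature. No bound on the number of splits results.

\paragraph{Contribution}
We bound the rounding error by the indicator itself, which makes all of these
steps unnecessary. On a cell $T$, the squared Euclidean norm of the accumulated
error grows by at most $M\lambda(T)\delta(T)$, where $\lambda$ denotes volume.
As long as the error exceeds $\Delta$, the cell selected for splitting is
therefore larger than a fixed threshold, and such cells can be split only a
bounded number of times. This proves \cite[Theorem 10]{bestehorn2023nonuniform}
under its original assumptions, without any external result, and with the
iteration bound $M\lambda(\Omega)^2/\Delta^2$.

Both devices are known from other settings. Comparing the best vertex with a
weighted average of all vertices is the greedy form of Maurey's argument
\cite{pisier1981remarques} due to Jones \cite{jones1992simple}. It applies
because choosing a largest coordinate means choosing a nearest vertex of the
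simplex, as is familiar from error diffusion, see \cite{adler2005convex} and
\cite[Section 2.5]{conze2026frege}. Counting the cells of an adaptive partition
goes back to Birman and Solomjak \cite{birman1967piecewise}, and writing the
count as an integral is a simple case of continuous amortization
\cite{burr2009continuous,burr2020complexity}. What we add is the observation
that the indicator of \cite{bestehorn2023nonuniform} controls the variance term
in Maurey's argument.

\paragraph{Structure of the Remainder}
Section~\ref{sec:notation} fixes the terminology. Section~\ref{sec:refinement}
contains the algorithms and the complete proof. Section~\ref{sec:complements},
which the proof does not need, recovers weak-$^*$ convergence of the rounded
controls and shows that the order of the iteration bound is attained.

\section{Notation and Preparations}\label{sec:notation}
Throughout, $[n] = \{1,\ldots,n\}$, $\lambda$ is the Lebesgue measure, and
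$\chi_A$ is the characteristic function of a set $A$. The following notions are
those of \cite[Section 2]{bestehorn2023nonuniform}.

\begin{definition}
A \emph{relaxed control} is a measurable function $\alpha : \Omega \to \R^M$
whose components are non-negative and sum to one a.e. It is a \emph{binary
control} if its values lie in $\{e_1,\ldots,e_M\}$ a.e.
\end{definition}

\begin{definition}
A \emph{rounding grid} is a finite list $\TT = (T_1,\ldots,T_N)$ of disjoint
measurable sets, called cells, whose union is $\Omega$. The distance of two
controls on $\TT$ is
\[
d^{\TT}(\alpha,\omega) \coloneqq \max_{n \in [N]}
\left\| \int_{T_1 \cup \cdots \cup T_n} (\alpha - \omega) \dd s \right\|_\infty.
\]
\end{definition}

We call a grid \emph{commensurable} if its cell volumes are positive integer
multiples of one positive number. For $C > 0$, we call a cell $T$
\emph{$C$-regular} if it lies in a ball $B$ with $\lambda(T) \ge C\lambda(B)$.
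These are the conditions in Definitions 5.1 and 6.3 of
\cite{bestehorn2023nonuniform}.

\section{Non-uniform Rounding Grid Refinement}\label{sec:refinement}
The purpose of the refinement is to find a grid with the following property.

\begin{definition}[Definition 5 in \cite{bestehorn2023nonuniform}]
Let $\alpha$ be a relaxed control, $\TT$ a rounding grid, and $\Delta > 0$.
The triple $(\alpha,\TT,\Delta)$ is \emph{admissible} if $\TT$ is commensurable
and some binary control $\omega$ that is constant on every cell of $\TT$
satisfies $d^\TT(\alpha,\omega) \le \Delta$.
\end{definition}

In Section~\ref{sec:algo}, we recall the refinement algorithm and count how
often it can split a large cell. In Section~\ref{sec:proof}, we show that with
sum-up rounding it never splits a small one.

\subsection{Algorithm Statement and Description}\label{sec:algo}
For a given relaxed control $\alpha$, the \emph{non-binariness} of a cell $T$ is
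\begin{gather}\label{eq:delta}
\delta(T) \coloneqq \max_{m \in [M]} \min\left\{ \int_T \alpha_m \dd s,\;
\lambda(T) - \int_T \alpha_m \dd s \right\} \le \frac{\lambda(T)}{2}.
\end{gather}
Algorithm~\ref{alg:refine} restates Algorithm 1 of
\cite{bestehorn2023nonuniform}. It calls a rounding algorithm $\RA$, which
returns a binary control for a given relaxed control and grid. As in
\cite{bestehorn2023nonuniform}, it is understood that the partition in
Line~\ref{ln:split} is available, as it is for dyadic cubes. The choice of this
partition, the order of its pieces, and the resolution of ties are arbitrary.

\begin{algorithm}[ht]
\caption{Grid refinement \cite{bestehorn2023nonuniform}}\label{alg:refine}
\KwData{Relaxed control $\alpha$, tolerance $\Delta \ge 0$, constant $C > 0$,
commensurable grid $\TT^0$ with $C$-regular cells, rounding algorithm $\RA$.}
$k \gets 0$\;
\While{$d^{\TT^k}(\alpha,\RA(\alpha,\TT^k)) > \Delta$}{
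  Select a cell $T_*^k$ of $\TT^k$ that maximizes $\delta$\;
  Partition $T_*^k$ into finitely many $C$-regular cells of volumes
  $\lambda(T_*^k)/q_j$, with integers $q_j \ge 2$\label{ln:split}\;
  Form $\TT^{k+1}$ from $\TT^k$ by listing these cells in the place of $T_*^k$\;
  $k \gets k+1$\;
}
\KwResult{The grid $\TT^k$.}
\end{algorithm}

\begin{lemma}\label{lem:count}
Let $\eta > 0$. Then at most $2\lambda(\Omega)/\eta$ iterations of
Algorithm~\ref{alg:refine} split a cell of volume at least $\eta$.
\end{lemma}
\begin{proof}
Let $I$ be a finite set of such iterations, and let $s \in \Omega$. Each time
the cell containing $s$ is split, it is replaced by a cell of at most half its
volume. Listed from last to first, the cells $T_*^k$, $k \in I$, that contain
$s$ thus have volumes at least $\eta, 2\eta, 4\eta, \ldots$ Hence
\[
|I| = \int_\Omega \sum_{k \in I} \frac{\chi_{T_*^k}(s)}{\lambda(T_*^k)} \dd s
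\le \lambda(\Omega)\left(\frac{1}{\eta} + \frac{1}{2\eta} + \frac{1}{4\eta}
+ \cdots\right) = \frac{2\lambda(\Omega)}{\eta}. \qedhere
\]
\end{proof}

\subsection{Proof of Termination of Algorithm~\ref{alg:refine}}\label{sec:proof}
The theorem concerns the variant of sum-up rounding in Algorithm~\ref{alg:sur},
which restates Algorithm 2 of \cite{bestehorn2023nonuniform}. Ties may again be
resolved in any way. By construction, the vectors $\phi_n$ are the accumulated
errors $\int_{T_1 \cup \cdots \cup T_n} (\alpha - \omega) \dd s$, so that
$d^\TT(\alpha,\omega) = \max_{n} \|\phi_n\|_\infty$.

\begin{algorithm}[ht]
\caption{Sum-up rounding in the variant of \cite{bestehorn2023nonuniform}}
\label{alg:sur}
\KwData{Relaxed control $\alpha$, grid $\TT = (T_1,\ldots,T_N)$.}
$\phi_0 \gets 0 \in \R^M$\;
\For{$n = 1,\ldots,N$}{
  $\gamma \gets \phi_{n-1} + \int_{T_n} \alpha \dd s$\;
  \eIf{$\int_{T_n} \alpha_m \dd s = \lambda(T_n)$ for some $m \in [M]$}{
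    $i \gets m$\;
  }{
    $i \gets$ an index of a largest entry of $\gamma$\;
  }
  $\omega \gets e_i$ on $T_n$\;
  $\phi_n \gets \gamma - \lambda(T_n) e_i$\;
}
\KwResult{The binary control $\omega$.}
\end{algorithm}

\begin{lemma}\label{lem:error}
Let $\alpha$ be a relaxed control. Let $\omega$ be computed by
Algorithm~\ref{alg:sur} on a rounding grid $\TT = (T_1,\ldots,T_N)$. Then
\[
d^\TT(\alpha,\omega)^2 \le M \lambda(\Omega) \max_{n \in [N]} \delta(T_n).
\]
\end{lemma}
\begin{proof}
Since $\phi_0 = 0$, $\|\cdot\|_\infty \le \|\cdot\|_2$, and the cell volumes sum
to $\lambda(\Omega)$, it suffices to show for each $n \in [N]$ that
\begin{gather}\label{eq:step}
\|\phi_n\|_2^2 - \|\phi_{n-1}\|_2^2 \le M \lambda(T_n)\, \delta(T_n).
\end{gather}
Put $v \coloneqq \lambda(T_n)$ and $a \coloneqq \int_{T_n} \alpha \dd s$.
The entries of $a$ are non-negative and sum to $v$. With $\gamma$ and $i$ from
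step $n$, we have
\[
\phi_{n-1} = \gamma - a \quad\text{and}\quad \phi_n = \gamma - v e_i.
\]
In the first branch of the algorithm, $a = v e_i$, so the left-hand side of
\eqref{eq:step} is zero. In the second branch, $\gamma_i$ is a largest entry of
$\gamma$, so $a^T\gamma \le v\gamma_i$. Expanding the squares gives
\[
\|\phi_n\|_2^2 - \|\phi_{n-1}\|_2^2
= 2(a^T\gamma - v\gamma_i) + v^2 - \|a\|_2^2
\le v^2 - \|a\|_2^2 = \sum_{m=1}^M a_m (v - a_m).
\]
In each summand, the smaller factor is at most $\delta(T_n)$ and the larger one
is at most $v$. This proves \eqref{eq:step}.
\end{proof}

Together, the two lemmas give Theorem 10 of \cite{bestehorn2023nonuniform}
with an explicit bound.

\begin{theorem}\label{thm:main}
Let $\alpha$ be a relaxed control, $\Delta > 0$, and $\TT^0$ a commensurable
rounding grid with $C$-regular cells. Let $\RA$ be Algorithm~\ref{alg:sur}.
Then Algorithm~\ref{alg:refine} stops after
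\[
K \le \frac{M \lambda(\Omega)^2}{\Delta^2}
\]
iterations, and $(\alpha,\TT^K,\Delta)$ is admissible.
\end{theorem}
\begin{proof}
If iteration $k$ is executed, then the rounding error on $\TT^k$ exceeds
$\Delta$. Because $T_*^k$ maximizes $\delta$, \eqref{eq:delta} and
Lemma~\ref{lem:error} yield
\[
\lambda(T_*^k) \ge 2\delta(T_*^k) > \frac{2\Delta^2}{M\lambda(\Omega)}
\eqqcolon \eta.
\]
By Lemma~\ref{lem:count}, there are at most
$2\lambda(\Omega)/\eta = M\lambda(\Omega)^2/\Delta^2$ iterations.

On termination, $\omega = \RA(\alpha,\TT^K)$ is a cellwise constant binary
control with $d^{\TT^K}(\alpha,\omega) \le \Delta$. Finally, let the initial
cell volumes be integer multiples of $v_0 > 0$. By Line~\ref{ln:split}, the
finitely many cell volumes of $\TT^K$ are positive rational multiples of $v_0$.
Passing to a common denominator shows that $\TT^K$ is commensurable.
\end{proof}

Note that the proof makes no use of the regularity of the cells.

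\section{Limiting and Worst-case Behavior}\label{sec:complements}
We add two complements to Theorem~\ref{thm:main}. In both, $\RA$ is
Algorithm~\ref{alg:sur}.

\subsection{Weak-$^*$ Convergence}
In \cite{bestehorn2023nonuniform}, weak-$^*$ convergence is treated separately
from termination, in Lemma 7 and Corollary 8. For the controls computed during
the refinement, it follows quickly from our two lemmas. As in
\cite{manns2020multidimensional,bestehorn2023nonuniform}, regularity enters
through Lebesgue's differentiation theorem \cite[Chapter 3]{stein2005real}:
for $f \in L^1(\Omega)$ and a.e.\ $s \in \Omega$, the mean of $f$ over
$C$-regular sets containing $s$ tends to $f(s)$ as their volume tends to zero.

\begin{corollary}
Let Algorithm~\ref{alg:refine} be run with $\Delta = 0$, and let
$\omega^k \coloneqq \RA(\alpha,\TT^k)$. Then either it stops with
$\omega^k = \alpha$ a.e., or $\omega^k \weakstarto \alpha$ in
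$L^\infty(\Omega,\R^M)$.
\end{corollary}
\begin{proof}
A relaxed control with integral $\lambda(T)e_i$ over $T$ equals $e_i$ a.e.\ in
$T$. This settles the case that the algorithm stops, since $\alpha$ and
$\omega^k$ then have the same integral over each cell.

Otherwise, $\delta(T_*^k) \le \lambda(T_*^k) \to 0$ by Lemma~\ref{lem:count},
and so $d^{\TT^k}(\alpha,\omega^k) \to 0$ by Lemma~\ref{lem:error}. A cell $T$
that occurs during the run is a union of consecutive cells in all later grids,
where
$\|\int_T (\alpha - \omega^k) \dd s\|_\infty \le 2 d^{\TT^k}(\alpha,\omega^k)$.
Any weak-$^*$ limit $\beta$ of a subsequence of $(\omega^k)_k$ is therefore a
relaxed control with the same integral as $\alpha$ over each of these countably
many cells.

If $T$ is never split, then $\delta(T) \le \lim_k \delta(T_*^k) = 0$. Thus
$\int_T \alpha \dd s = \lambda(T)e_i$ for some $i$, and $\beta = e_i = \alpha$
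a.e.\ in $T$. All points outside such cells lie in $C$-regular cells of
arbitrarily small volume, and the differentiation theorem gives
$\beta = \alpha$ at almost all of them. The claim follows because bounded
sequences in $L^\infty(\Omega,\R^M)$ have weakly-$^*$ convergent subsequences.
\end{proof}

\subsection{A Worst-case Instance}
The classical estimate \cite{sager2012integer} shows that a uniform grid with
$O(\Delta^{-1})$ cells is always fine enough. One might therefore attribute the
order $\Delta^{-2}$ in Theorem~\ref{thm:main} to our use of squares. However, no
iteration bound that is independent of $\alpha$ can have a smaller order.

\begin{proposition}
Let $\Omega = (0,1)$, $M = 2$, and $\Delta = 2^{-r}$ for an integer $r \ge 4$.
Let $\TT^0 = (L,R)$ with $L = (0,\frac12)$ and $R = [\frac12,1)$, and let
\[
\alpha = (1 - 4\Delta,\, 4\Delta)^T \text{ on } L, \qquad
\alpha = (\tfrac12,\, \tfrac12)^T \text{ on } R.
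\]
If cells are split at their midpoints, then Algorithm~\ref{alg:refine} executes
at least $1/(64\Delta^2)$ iterations.
\end{proposition}
\begin{proof}
Suppose that all cells of $\TT^k$ in $L$ have length at least $4\Delta$, and let
$\omega = \RA(\alpha,\TT^k)$. If $\omega = e_1$ on all of $L$, then
$\int_L (\alpha_2 - \omega_2) \dd s = 2\Delta$. If $\omega = e_2$ on a cell
$T \subset L$, then the second component of the accumulated error changes by
$(1 - 4\Delta)\lambda(T) \ge 3\Delta$ across $T$. In both cases,
$d^{\TT^k}(\alpha,\omega) > \Delta$.

All lengths are powers of two, so before it stops the algorithm must split a
cell in $L$ of length exactly $4\Delta$. This cell has non-binariness
$16\Delta^2$. When it is selected, every cell $T \subset R$ satisfies
$\lambda(T)/2 = \delta(T) \le 16\Delta^2$. Hence $R$ consists of at least
$1/(64\Delta^2)$ cells, which takes at least $1/(64\Delta^2) - 1$ splits.
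The split in $L$ is one more.
\end{proof}

\section{Conclusion}
The indicator that steers the refinement in \cite{bestehorn2023nonuniform} also
bounds the error of sum-up rounding. With this estimate, termination reduces to
counting the splits of large cells, and neither a limit argument nor the earlier
theory of sum-up rounding is required. The resulting iteration bound depends
only on $M$, $\lambda(\Omega)$, and $\Delta$, and its order in $\Delta$ is
attained in the worst case over all relaxed controls.

\end{document}
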